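# Tight Lower Bounds for Decentralized Saddle Point Problems over Random Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letting a network change over time raises the communication cost of decentralized methods from $\sqrt\chi$ to $\chi$, where $\chi$ is the condition number of the graphs. The known hard networks follow a carefully arranged schedule. We ask whether this loss remains when the graphs, all of them connected, are drawn independently at random. We prove that it remains in full, with matching lower and upper bounds for saddle point problems. The usual proof technique cannot show this: in every such network a message passes between two large sets of devices in $O(\chi/\log\chi)$ rounds, and this estimate is sharp.

## 1 Introduction

Many learning and equilibrium problems are solved by devices that each hold a part of the objective and communicate only with their neighbors. We consider the saddle point problem
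$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$
where $f_m$ is known only to device $m$. The cost of communication is governed by the condition number $\chi$ of the network. On a constant network, the optimal number of rounds is proportional to $\sqrt\chi$ [2]. Beznosikov, Rogozin, Kovalev and Gasnikov [1] showed that it is proportional to $\chi$ if the graph may change in every round while staying connected.

In [1] the changes are meant to model malfunctions. Yet the hard network, taken from [3], follows an exact schedule: it is a star whose center visits $\Theta(\chi)$ devices in cyclic order. If the same stars are drawn independently, the difficulty disappears. By the birthday paradox, some center repeats after $O(\sqrt\chi)$ rounds. It can collect all vectors on its first turn and broadcast their exact average on its second. This suggests a question.

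> *Suppose the graphs are independent and identically distributed, and each is connected with condition number at most $\chi$. Is the complexity of (1) governed by $\sqrt\chi$ or by $\chi$?*

### 1.1 Our contribution

*Lower bounds.* The answer is $\chi$. I.i.d. networks require $\Omega(\chi\frac L\mu\log\frac1\varepsilon)$ rounds in the strongly-convex-strongly-concave case and $\Omega(\chi LD^2/\varepsilon)$ rounds in the convex-concave case. The error is measured at the average of the local outputs, as in the upper bounds of [1]. The first bound also holds for the mean error of the devices. Both bounds are attained.

*Crossing time.* The bounds in [1–3, 5] rest on the time a message needs to cross between two large sets of devices. We show that for i.i.d. networks the worst-case crossing time is $\Theta(\chi/\log\chi)$. Independence therefore saves exactly one logarithm in the crossing time and nothing in the complexity.

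*Global output.* The network with the slowest crossing gives a lower bound with the factor $\chi/\log\chi$. This bound holds even if the memories of all devices are merged for free at the end, and a single network works for all accuracies.

Table 1 compares these results with earlier ones.

### 1.2 Related works

*Decentralized saddle point problems.* Lower bounds and near-optimal methods were given in [2] for constant networks and in [1] for time-varying ones. The extra logarithm in the strongly monotone case was removed in [4]. For i.i.d. connected graphs, we know of no earlier lower bound beyond the $\sqrt\chi$ of a constant network.

*Restricted changes.* For minimization, the factors $\sqrt\chi$ and $\chi$ are due to [5] and [3]. Lower bounds with few edge changes per round appear in [6, 7], and [9] combines rotating stars with expanders. All of these prescribe the order of the graphs. Acceleration on slowly varying networks is obtained in [8].

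*Random networks.* Randomized gossip on the edges of a fixed graph can be accelerated, at a rate that depends on effective resistances [10]. The closest work is [7]. For Markov networks with mixing time $\tau$, it achieves consensus in $\tilde O(\tau(\sqrt\chi+\rho^2/\lambda_{\min}^2))$ rounds. Here $\chi$ and $\lambda_{\min}$ refer to the mean matrix, and $\rho$ bounds the deviation from it. Our results show that the second term cannot be dropped, even if $\tau=1$ and every graph is connected.

Lower bounds for networks that contract in expectation [11] are listed as open in [1]. Our networks belong to that class. However, the class also contains networks that are almost always empty, and these are trivially slow. The difficulty here is that every graph must be well connected.

| | constant | i.i.d., earlier | **i.i.d., this paper** | arbitrary |
|---|---|---|---|---|
| lower, local outputs | $\sqrt\chi$ | $\sqrt\chi$ | $\chi$ | $\chi$ |
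| lower, global output | $\sqrt\chi$ | $\sqrt\chi$ | $\chi/\log\chi$ | $\chi$ |
| upper | $\sqrt\chi$ | $\chi$ | $\chi$ | $\chi$ |
| worst crossing time | $\sqrt\chi$ | – | $\chi/\log\chi$ | $\chi$ |

**Table 1.** Dependence on $\chi$, up to constants. In the first three rows the entries multiply $\frac L\mu\log\frac1\varepsilon$. The earlier bounds are from [1–5].

## 2 Preliminaries

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F_m=(\nabla_xf_m,-\nabla_yf_m)$. The set $\mathcal Z$ is closed and convex, and all methods start at $0\in\mathcal Z$. Let $J$ be the matrix that averages over the devices, and let $P=I-J$.

**Problem setting.**

*Assumption 1.* Every $F_m$ is $L$-Lipschitz.

*Assumption 2.* Every $F_m$ is $\mu$-strongly monotone, with $\mu>0$ in case (s) and $\mu=0$ in case (c).

*Assumption 3.* The set $\mathcal Z$ has diameter at most $D$.

Let $z^*$ be the solution and put $R=\|z^*\|$. Define
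$$\zeta^2=\frac1M\sum_m\Big\|F_m(0)-\frac1M\sum_iF_i(0)\Big\|^2,\qquad \operatorname{gap}(z)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$

**Network setting.** As in [1], a *gossip matrix* of an undirected graph is a symmetric positive semidefinite matrix $W$ whose kernel consists of the constant vectors and whose off-diagonal entries are supported on the edges. Its condition number $\chi(W)$ is the ratio of its largest eigenvalue $\lambda_1(W)$ to its smallest positive one.

*Assumption 4.* The graphs and gossip matrices $W(t)$ of rounds $t=1,2,\dots$ are independent draws from one finitely supported distribution. Every matrix in its support satisfies $\chi(W)\le\chi$.

In particular, every graph is connected. The functions $f_m$ are fixed before the draws.

A *temporal path* in rounds $s+1,\dots,t$ is a sequence of devices $m_s,\dots,m_t$ in which $m_{i-1}$ and $m_i$ are equal or are adjacent in round $i$.

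## 3 Main part

We first state the lower bounds. We then show that the crossing time is always smaller than $\chi$, and finally give a matching algorithm. The proofs are in the appendices.

### 3.1 Lower bounds

We use the black-box procedure of [1], and distinguish two kinds of output.

**Definition 1.** Device $m$ holds linear spaces $\mathcal M_m^x$ and $\mathcal M_m^y$, initially $\{0\}$.

- **Local computation.** Finitely many times between rounds, it may add $\nabla_xf_m(x,y)$ to $\mathcal M^x_m$ and $\nabla_yf_m(x,y)$ to $\mathcal M^y_m$, for $x\in\mathcal M_m^x$ and $y\in\mathcal M_m^y$.
- **Communication.** In each round it adds the spaces of its current neighbors to its own.
- **Output.** After $K$ rounds, the *local outputs* are points $z_m^K\in(\mathcal M_m^x\times\mathcal M_m^y)\cap\mathcal Z$, with average $\bar z^K$. A *global output* is any $z^K\in\mathcal Z$ in the span of all memories.

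The algorithm may be randomized and may know all graphs in advance. In our examples $\mathcal X$ and $\mathcal Y$ are balls centered at zero, so projections onto them are covered too.

**Theorem 1.** *Let $\chi\ge32$, $L\ge12\mu>0$ and $r\ge K\ge1$, and put $\Lambda=2+716K/\chi$. There are $r$ weighted graph Laplacians with condition number at most $\chi$, and a problem satisfying Assumptions 1, 2(s) and 3 with $\zeta=0$ and $R>0$, with the following property. If the first $K$ rounds use $K$ different graphs, in any order, then every algorithm of Definition 1 satisfies*
$$\text{(a)}\ \ \frac1M\sum_m\|z_m^K-z^*\|^2\ge\frac{R^2}2e^{-8\mu\Lambda/L},\qquad \text{(b)}\ \ \|\bar z^K-z^*\|^2\ge\frac{R^2}8e^{-32\mu\Lambda/L}.$$
*If the graphs are drawn independently and uniformly, both bounds hold with probability at least $1-K^2/(2r)$.*

The idea is to give each graph its own coordinate. A device is a tuple. In graph $j$, devices that differ only in coordinate $j$ form a clique. A share $\Theta(1/\chi)$ of each clique is joined to other cliques by an expander, as in a replacement product [13].

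By the Chinese remainder theorem, the expander can be chosen to act on each coordinate separately. What a device can know then depends only on the coordinates of the graphs already used. The cliques of a new graph therefore join devices with equal knowledge, and only a share $O(1/\chi)$ of the devices learns anything.

**Corollary 1.** *Let $\chi\ge32$. Under Assumption 4, the worst-case number of rounds needed for $\mathbb E\|\bar z^K-z^*\|^2\le\varepsilon$ in case (s) with $L\ge12\mu$, and for $\mathbb E\operatorname{gap}(\bar z^K)\le\varepsilon$ in case (c), is respectively*
$$\Omega\Big(\chi\frac L\mu\log\frac{R^2}\varepsilon\Big)\qquad\text{and}\qquad\Omega\Big(\chi\frac{LD^2}\varepsilon\Big).$$
*Here $\varepsilon/R^2$, respectively $\varepsilon/(LD^2)$, is below an absolute constant. The first bound also holds for the mean error in (a).*

The same network gives $\Omega(\chi\sqrt{L/\mu}\log\frac1\varepsilon)$ for minimization; see Remark 1 in Appendix B.

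The network of Theorem 1 depends on $K$ and has $\exp(O(r\log(r\chi)))$ devices. The theorem also says nothing about a global output. The next result uses a much smaller network that is independent of $K$, and it covers global outputs, at the price of one logarithm.

**Theorem 2.** *Let $\chi\ge2^{23}$. There are a network satisfying Assumption 4 with $M=\chi^{O(\log\chi)}$, disjoint sets $A,B$ of at least $M/3$ devices each, and an integer $T\ge2^{-18}\chi/\log_2\chi$ such that:*

*(a) In any given $T-1$ consecutive rounds, a temporal path from $A$ to $B$ exists with probability at most $T^{-5}$.*

*(b) For all $K\ge 1$ and $L\ge12\mu>0$ there is a problem satisfying Assumptions 1, 2(s) and 3, with $\zeta=0$ and $R>0$, on which every global output satisfies*
$$\mathbb E\|z^K-z^*\|^2\ge\frac{R^2}2\exp\Big(-\frac{8\mu}L\Big(2+\frac{4K}T\Big)\Big).$$

Here $A$ and $B$ are joined by many lanes of logarithmic length, of which a random one is active. A message advances only when its own lane is drawn. The devices of inactive lanes must stay connected without offering a shortcut, so we attach them through smaller copies of the same network. Placing stages in series squares the failure probability, as in the relay networks of Moore and Shannon [14], and this keeps the recursion stable.

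**Corollary 2.** *For $\chi\ge 2^{23}$, the bounds of Corollary 1 hold for global outputs with $\chi/\log\chi$ in place of $\chi$.*

### 3.2 Crossing time

The logarithm in Theorem 2(a) cannot be removed by any construction.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2]$ and $\chi\ge\chi_0(\delta)$. Take any network satisfying Assumption 4 and any fixed sets $A,B$ of at least $\delta M$ devices each. With probability at least $1-\chi^{-1/2}$, there is a temporal path from $A$ to $B$ within the first $C\chi/(\delta\ln\chi)$ rounds.*

The proof shows that, after rare heavy matrices are damped, the mass which gossip moves from $A$ to $B$ stays close to its expectation. The expectation evolves as on a constant network, where the Chebyshev argument for diameters [15] applies.

Thus Theorem 1 cannot be proved by dividing the number of rounds by a crossing time between large sets. Its proof instead counts how many devices have made a given amount of progress.

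### 3.3 Matching algorithm

The rate in case (s) is known from [4]. The networks above are very large, so tightness requires an upper bound that is independent of $M$ in the error measures of Theorem 1. We include one for completeness. The method combines the extra step [17] with a multiplier and error feedback, following ideas of [3, 4].

Bold letters denote tuples with one vector per device, and $\mathbf F(\mathbf z)=(F_m(z_m))_m$. Let $Q_k$ be the product of the matrices $I-W(t)/\lambda_1(W(t))$ over the $k$-th block of $\lceil3\chi\rceil$ rounds.

> **Algorithm 1.**
> **Parameters:** $\gamma=1/(4L)$, $\eta=1/16$, $\beta=\gamma\mu$.
> **Initialization:** $\mathbf z^0=\mathbf s^0=\mathbf e^0=0$.
> **For** $k=0,1,\dots,N-1$:
> 1. Locally: $\mathbf g=\gamma\mathbf F(\mathbf z^k)+\mathbf s^k$, $\ \mathbf w^k=\operatorname{proj}(\mathbf z^k-\mathbf g)$, $\ \mathbf v=\mathbf w^k-\beta\mathbf g$.
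> 2. Communication: $\mathbf e^{k+1}=Q_k(\mathbf e^k+\mathbf v)$.
> 3. Locally: $\mathbf s^{k+1}=\mathbf s^k+\eta(\mathbf e^k+\mathbf v-\mathbf e^{k+1})$.
> 4. Locally: $\mathbf z^{k+1}=\operatorname{proj}(\mathbf z^k-\gamma\mathbf F(\mathbf w^k)-\mathbf s^{k+1})$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and take any sequence of gossip matrices with condition number at most $\chi$. In case (s),*
$$\frac1M\sum_m\|z_m^N-z^*\|^2\le2(R+\zeta/L)^2e^{-\mu N/(192L)}.$$
*In case (c), under Assumption 3, the point $\bar w=\frac1{NM}\sum_{k,m}w_m^k$ satisfies $\operatorname{gap}(\bar w)\le6L(D+\zeta/L)^2/N$.*

**Corollary 3.** *For problems with $\zeta\le LR$, respectively $\zeta\le LD$, the bounds of Corollary 1 are tight up to absolute constants.*

## 4 Conclusion

Independent random changes of the network are as costly as adversarial ones. The complexity of saddle point problems carries the factor $\chi$, although the worst-case crossing time drops to $\Theta(\chi/\log\chi)$. Acceleration on random networks therefore needs more than independence and connectivity, for example the bounded deviation assumed in [7].

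Two questions remain open. For a global output, our bounds leave the factor between $\chi/\log\chi$ and $\chi$. We also do not know the optimal factor when the number of devices is polynomial in $\chi$.

## Appendix A. Hard functions

We split a chain between two sets of devices, as in [2, 5, 16]. Let $A,B$ be disjoint with $|A|,|B|\ge M/3$, and let $L\ge12\mu$. Put $d=4K+16$ and $\alpha=L/8$. Define $q\in(0,1)$ by $q^{-1}-q=\mu/\alpha$. Since $2\ln(1/q)\le q^{-1}-q$, we have $q\ge e^{-4\mu/L}$.

Write $z=(z[1],\dots,z[d])$, where the odd coordinates form $x$ and the even ones form $y$. Set
$$\begin{aligned}f_m(z)={}&\frac\mu2\big(\|x\|^2-\|y\|^2\big)-\alpha z[1]-\frac{\alpha q}2z[d]^2\\&+\frac{\alpha M}{|A|}\mathbb 1_{m\in A}\sum_{i\text{ odd}}z[i]z[i+1]-\frac{\alpha M}{|B|}\mathbb 1_{m\in B}\sum_{i<d\text{ even}}z[i]z[i+1].\end{aligned}$$

The linear part of $F_m$ is the sum of $\mu I$, a positive semidefinite matrix of norm at most $\alpha$, and a skew matrix of norm at most $3\alpha$. So Assumptions 1 and 2(s) hold. Also $\zeta=0$.

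With the conventions $z[0]=1$ and $z[d+1]=qz[d]$, coordinate $i$ of the average operator is $\mu z[i]+\alpha(z[i+1]-z[i-1])$. Hence $z^*[i]=q^i$. We take $\mathcal X$ and $\mathcal Y$ to be the centered balls of radius $R=\|z^*\|$, so $D^2=8R^2$. Replacing $f_m(z)$ by $s^2f_m(z/s)$ gives any prescribed $R$.

Since the coordinates of $z^*$ decrease, for $l\le d/2$ we have
$$\sum_{i>l}z^*[i]^2=q^{2l}\sum_{i\le d-l}q^{2i}\ge\tfrac12q^{2l}R^2.\tag{2}$$

Put $\sigma_m(l)=l+1$ if $m\in A$ and $l$ is odd, or if $m\in B$ and $l$ is even. Otherwise put $\sigma_m(l)=l$. This map is nondecreasing and idempotent. Define the *levels*
$$\ell_0(m)=\sigma_m(1),\qquad\ell_t(m)=\sigma_m\big(\max_i\ell_{t-1}(i)\big),$$
where $i$ ranges over $m$ and its neighbors in round $t$. The maximal level grows by at most one per round, so $\ell_t(m)\le t+2$.

**Lemma 1.** *After $t\le K$ rounds, the memory of device $m$ vanishes beyond coordinate $\ell_t(m)$. Consequently*
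$$\|z_m^K-z^*\|^2\ge\tfrac12R^2e^{-8\mu\ell_K(m)/L}.$$
*A global output satisfies the same bound with $\max_m\ell_K(m)$.*

*Proof.* If $z$ vanishes beyond coordinate $l\ge1$, then $F_m(z)$ vanishes beyond $\sigma_m(l)$. Idempotence and induction on $t$ give the first claim. The rest follows from (2). ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

**The expander.** Let $\Gamma$ consist of the eight maps that send $(u_1,u_2)$ to
$$(u_1\pm2u_2,\,u_2),\quad(u_1\pm(2u_2+1),\,u_2),\quad(u_1,\,u_2\pm2u_1),\quad(u_1,\,u_2\pm(2u_1+1)).$$
They permute $\mathbb Z_n^2$, and $\Gamma$ is closed under inversion. Let $E_n$ be the average of their permutation matrices.

We use the Margulis–Gabber–Galil theorem [12, Theorem 8.2]: *for every $n$, the eigenvalues of $E_n$ on the complement of the constants are at most $5\sqrt2/8$.* Since $5\sqrt2/8<8/9$, the matrix $I-E_n$ has a simple eigenvalue $0$, and its other eigenvalues lie in $[1/9,2]$.

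**The graphs.** Let $n_0=2$, and let $n_1,\dots,n_r$ be the first $r$ primes exceeding $\sqrt\chi$. The devices are the tuples
$$v=(v_0,\dots,v_r)\in\prod_{i=0}^r\mathbb Z_{n_i}^2.$$
Each $g\in\Gamma$ acts on all coordinates simultaneously. By the Chinese remainder theorem, its action on the coordinates other than $j$ is isomorphic to its action on $\mathbb Z_{N_j}^2$, where $N_j=\prod_{i\ne j}n_i$.

For $1\le j\le r$ choose a set $D_j\subset\mathbb Z_{n_j}^2$ of density $p_j\in[30/\chi,31/\chi]$. This is possible because $n_j^2\ge\chi$. Let $J_j$ be the averaging matrix on $\mathbb Z_{n_j}^2$. Separating coordinate $j$ from the others, define
$$W_j=(I-J_j)\otimes I+\operatorname{diag}(\mathbb 1_{D_j})\otimes(I-E_{N_j}).$$
This is a weighted Laplacian. The neighbors of $v$ are the tuples that differ from it only in coordinate $j$ and, if $v_j\in D_j$, the tuples obtained by applying some $g\in\Gamma$ to all other coordinates.

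**Their condition number.** Clearly $\lambda_1(W_j)\le3$. On an eigenvector of $I-E_{N_j}$ with eigenvalue $\nu$, the matrix $W_j$ reduces to $I-J_j+\nu\operatorname{diag}(\mathbb 1_{D_j})$.

For $\nu=0$, this has the eigenvalue $0$ once, and all its other eigenvalues equal $1$. For $\nu\ge1/9$, write $p=p_j$. On the span of the normalized indicators of $D_j$ and its complement, the matrix acts as
$$\begin{pmatrix}1-p+\nu&-\sqrt{p(1-p)}\\-\sqrt{p(1-p)}&p\end{pmatrix}.$$
The determinant is $\nu p$ and the trace is $1+\nu$, so both eigenvalues are at least $\nu p/(1+\nu)\ge p/10\ge3/\chi$. The remaining eigenvalues are $1$ and $1+\nu$. Hence $W_j$ is a gossip matrix with $\chi(W_j)\le\chi$.

**Growth of the levels.** Let $A$ contain the devices whose $v_0$ takes two chosen values out of its four, and let $B$ be the complement. Use the functions of Appendix A. Then $\sigma_v$ depends only on $v_0$. Suppose the rounds use distinct graphs $j_1,\dots,j_K$.

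We claim that $\ell_t(v)$ depends only on $v_0,v_{j_1},\dots,v_{j_t}$. This is true for $t=0$. Suppose it holds for $t-1$, and let $j=j_t$. Then $\ell_{t-1}$ does not depend on $v_j$, and therefore
$$\ell_t(v)=\begin{cases}\ell_{t-1}(v),&v_j\notin D_j,\\ \sigma_v\big(\max\{\ell_{t-1}(v),\ \max_{g\in\Gamma}\ell_{t-1}(gv)\}\big),&v_j\in D_j.\end{cases}$$
Since $g$ acts on each coordinate separately, $\ell_{t-1}(gv)$ depends only on $v_0,v_{j_1},\dots,v_{j_{t-1}}$. This proves the claim.

The same formula gives
$$2^{\ell_t(v)}\le2^{\ell_{t-1}(v)}+2\cdot\mathbb 1_{v_j\in D_j}\sum_{g\in\Gamma}2^{\ell_{t-1}(gv)}.$$
Let $\Phi_t$ be the average of $2^{\ell_t(v)}$ over all devices. For uniform $v$, the indicator is independent of the sum, and each $gv$ is uniform. Hence $\Phi_t\le(1+16p_j)\Phi_{t-1}$. Since $\Phi_0\le4$,
$$\log_2\Phi_K\le2+\frac{496K}{\chi\ln2}\le\Lambda.$$

**Proof of (a).** By Jensen's inequality, the mean level is at most $\Lambda$. Apply Lemma 1 and Jensen's inequality once more.

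**Proof of (b).** Put $l=\lceil2\log_2\Phi_K\rceil+3$. Then $l\le4\Lambda$ and $l\le2K+7\le d/2$.

At most a share $\Phi_K2^{-l-1}$ of the devices has level above $l$, and each output has norm at most $2R$. So the part of $\bar z^K$ beyond coordinate $l$ has norm at most
$$R\Phi_K2^{-l}\le2^{-3/2}2^{-l/2}R\le2^{-3/2}q^lR,$$
where we used $q\ge e^{-1/3}>2^{-1/2}$. By (2), the corresponding part of $z^*$ has norm at least $2^{-1/2}q^lR$. Hence $\|\bar z^K-z^*\|^2\ge q^{2l}R^2/8$, which gives (b).

Finally, $K$ independent uniform draws contain a repetition with probability at most $K^2/(2r)$. ∎

**Proof of Corollary 1.** Take $r=K^2$, so that (a) and (b) hold with probability at least $1/2$. Solving for $K$ gives case (s).

For case (c), use the same problem with $\mu=L/(32\Lambda)$. Since
$$\operatorname{gap}(z)\ge f(x,y^*)-f(x^*,y)\ge\frac\mu2\|z-z^*\|^2,$$
part (b) gives $\mathbb E\operatorname{gap}(\bar z^K)=\Omega(LD^2/\Lambda)$. ∎

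**Remark 1 (minimization).** Define $q\in(0,1)$ instead by $(1-q)^2/q=\mu/\alpha$, so that $\ln(1/q)\le\sqrt{8\mu/L}$. Take
$$f_m(z)=\frac\mu2\|z\|^2+\frac\alpha2\Big((z[1]-1)^2+(1-q)z[d]^2+\sum_{i<d}c_{m,i}(z[i]-z[i+1])^2\Big),$$
where $c_{m,i}=\frac M{|A|}\mathbb 1_{m\in A}$ for odd $i$ and $c_{m,i}=\frac M{|B|}\mathbb 1_{m\in B}$ for even $i$. These functions are $\mu$-strongly convex and $(\mu+7\alpha)$-smooth, hence $L$-smooth. The minimizer is again $z^*[i]=q^i$, and the levels are unchanged. So (a) holds with $2\sqrt{8\mu/L}$ in place of $8\mu/L$.

## Appendix C. Proof of Theorem 2 and Corollary 2

Let $h$ be the largest integer with $2^{17}h2^h\le\chi$. Then $h\ge4$, and $T:=2^h\ge2^{-18}\chi/\log_2\chi$. Put
$$k=8h,\qquad r=\lceil T/h\rceil,\qquad n=rk,\qquad w_i=(12n)^{h-i}\quad(-1\le i\le h).$$
Note that $8T\le n\le16T$ and $k\ge5\ln n$.

**Construction.** We first build a random graph whose vertices have masses and whose edges have weights. A *gadget of depth $i$* has a source and a sink. For $i=h$, it is a permanent edge of weight $w_h$. For $0\le i<h$, it is defined as follows.

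- It has *junctions* $c_0,c_1,c_2,c_3$, where $c_0$ is the source and $c_3$ is the sink.
- For $s=1,2,3$, *stage $s$* has $r$ *lanes*. Each lane is a path from $c_{s-1}$ to $c_s$ with $k$ inner vertices, called *relays*, and with edges of weight $w_i$.
- Each relay of stage $s$ is the source of its own gadget of depth $i+1$, whose sink is $c_s$. These gadgets count as part of the stage.
- The $3n$ relays and the junctions $c_1,c_2$ have depth $i$ and mass $w_i$.

The network is one gadget of depth $0$. Its source $a$ and sink $b$ have mass $w_{-1}$ and depth $-1$.

In each round, every stage of every gadget activates one of its lanes, uniformly and independently. The edges present are the permanent ones and those of the active lanes. The three active lanes of a gadget, or its permanent edge, form its *spine*.

Inside a gadget of depth $l$, the vertices of depth $i\ge l$ have total mass
$$(3n)^{i-l}(3n+2)w_i=(3n+2)4^{l-i}w_l.\tag{3}$$
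So the total mass is at most $3w_{-1}=\chi^{O(\log\chi)}$, and $a$ and $b$ each carry at least a third of it.

To obtain devices, replace each vertex $v$ of mass $m(v)$ by a clique of $m(v)$ devices with edge weights $1/m(v)$. Replace each present edge $uv$ of weight $w$ by a complete bipartite graph with weights $w/(m(u)m(v))$. Let $W$ be the resulting Laplacian, and let $A,B$ be the cliques of $a,b$.

**Degrees.** The weighted degree $d_l$ of the sink inside a gadget of depth $l$ satisfies $d_h=w_h$ and $d_l=w_l+nd_{l+1}$. Hence $d_l\le2w_l$. A junction of depth $l$ has degree $d_l+w_l$, and a relay has degree at most $2w_l+w_{l+1}$. Thus $\deg(v)\le3m(v)$ for every vertex, including $a$ and $b$.

**A Poincaré inequality.** We use weighted canonical paths [18]. Fix a round and a real function $\xi$ on the vertices. Let $\mathcal E$ be the sum of $w(\xi_u-\xi_v)^2$ over the present edges, and let $\mathcal E_{\mathfrak g}$ be the part belonging to the spine of gadget $\mathfrak g$. Then $\mathcal E=\sum_{\mathfrak g}\mathcal E_{\mathfrak g}$. If $\mathfrak g$ has depth $l$, any two vertices of its spine satisfy
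$$(\xi_u-\xi_v)^2\le3(k+1)\mathcal E_{\mathfrak g}/w_l.$$

Route each vertex $v\ne b$ to $b$ as follows. If $v$ is the source of a gadget, first follow the spine of that gadget to its sink. From a junction, follow the spine of its gadget to the sink, and repeat.

If $v$ has depth $i$, its route uses at most one piece of a spine at each depth $l\le i+1$. Let $\delta_l$ be the increment of $\xi$ along that piece. By Cauchy–Schwarz,
$$(\xi_v-\xi_b)^2\le\sum_{l\le i+1}2^{i+2-l}\delta_l^2.$$
The spine of a gadget of depth $l$ is used only by its source and by its inner vertices. By (3), the sum of $m(v)2^{i+2-l}$ over these vertices is at most
$$2w_{l-1}+8(3n+2)w_l\le49nw_l.$$
Therefore
$$\sum_vm(v)(\xi_v-\xi_b)^2\le147n(k+1)\,\mathcal E.\tag{4}$$

**The condition number.** On vectors supported on the clique of $v$ and summing to zero, $W$ acts as the scalar $1+\deg(v)/m(v)\in[1,4]$. On vectors that are constant on each clique, its Rayleigh quotient is $\mathcal E/\sum_vm(v)\xi_v^2\le6$. If such a vector has mean zero, (4) bounds the quotient below by $1/(147n(k+1))$. So $W$ is a gossip matrix, and
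$$\chi(W)\le882n(k+1)\le882\cdot16\cdot9\,hT<2^{17}h2^h\le\chi.$$

**Proof of (a).** A temporal path of devices projects to a temporal path of vertices. Put $\tau_i=2^{h-i}$. We show by downward induction on $i$ that, in any given $\tau_i-1$ consecutive rounds, a gadget of depth $i$ is crossed from source to sink with probability at most $n^{-5}$. For $i=h$ there are no rounds, so the claim holds.

Let $i<h$ and consider such a crossing. For each $s$, take its segment from the last visit to $c_{s-1}$ before it reaches $c_s$ up to its first visit to $c_s$. These three segments use disjoint sets of rounds, and fewer than $2\tau_{i+1}$ rounds in total. So at least two of them use at most $\tau_{i+1}-1$ rounds.

The segment for stage $s$ stays within one lane and the gadgets of that lane's relays. It either traverses all $k+1$ edges of the lane in different rounds, or crosses one of these gadgets. In a given window of $\tau_{i+1}-1$ rounds, the probability that the stage admits such a segment is therefore at most
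$$r\binom Tkr^{-k}+n\cdot n^{-5}\le r(e/8)^k+n^{-4}\le2n^{-4}.$$
There are at most $T\le n/8$ possible starting times. So a given stage admits a short segment with probability at most $n^{-3}/4$.

Different stages use independent draws. Hence two of the three admit short segments with probability at most $3n^{-6}/16\le n^{-5}$. This completes the induction, and $i=0$ gives (a).

**Proof of (b).** Use the functions of Appendix A. Let $t_i$ be the first time at which the maximal level is at least $i$.

For even $i\ge2$, level $i+1$ first appears at a device of $B$ that receives level $i$. A device outside $A$ can have level $i$ only by keeping it or receiving it from a neighbor. Tracing backwards gives a temporal path from $A$ to $B$ within rounds $t_i+1,\dots,t_{i+1}$.

Let $S$ be the largest number of temporal paths from $A$ to $B$ in disjoint intervals of the first $K$ rounds. We have shown that $\max_m\ell_K(m)\le2+2S$. At most $K/T$ of these paths use $T$ or more rounds. Each of the others starts at a different time at which the event in (a) occurs. Thus
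$$\mathbb ES\le K/T+KT^{-5}\le2K/T.$$
Lemma 1 and Jensen's inequality give (b). ∎

Corollary 2 follows as Corollary 1 did, with $2+4K/T$ in place of $\Lambda$.

## Appendix D. Proof of Theorem 3

Scale each matrix so that $P/\chi\preceq W\preceq P$. Put
$$n=\Big\lfloor\frac{\ln\chi}{12}\Big\rfloor,\qquad b=\Big\lceil\frac{2\chi}{\delta n^2}\Big\rceil,\qquad T=(n+1)b,\qquad\theta=\frac b{2\chi}.$$
For large $\chi$ we have $n\ge1$, $\theta\le1$ and $T\le C\chi/(\delta\ln\chi)$.

Let $u=\mathbb 1_A/\sqrt{|A|}$ and $v=\mathbb 1_B/\sqrt{|B|}$. These are unit vectors with $\langle v,Ju\rangle\ge\delta$. Let $\mathcal N$ be the event that no temporal path leads from $A$ to $B$ in the first $T$ rounds.

**Step 1: damping.** For a symmetric matrix $X$ with $0\preceq X\preceq P$, define
$$v_t=(I-X)^tv,\qquad e_X(W)=\sum_{t=0}^{T-1}\langle v_t,Wv_t\rangle,\qquad\hat W=\frac{2W}{\max\{2,e_X(W)\}}.$$
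The map $X\mapsto\mathbb E\hat W$ is a continuous map of this compact convex set of matrices into itself. By Brouwer's theorem, we can fix $X$ with $\mathbb E\hat W=X$.

By construction $e_X(\hat W)\le2$, with equality whenever $\hat W\ne W$. Every symmetric $Y$ with $0\preceq Y\preceq I$ satisfies
$$\langle\xi,Y\xi\rangle\le\|\xi\|^2-\|(I-Y)\xi\|^2.\tag{5}$$
Applying (5) with $Y=X$ and telescoping gives $\mathbb Ee_X(\hat W)=\sum_t\langle v_t,Xv_t\rangle\le1$. Hence $\hat W=W$ with probability at least $1/2$, and so $X\succeq P/(2\chi)$.

**Step 2: concentration.** Let $\hat W_t$ be the damped matrix of round $t$. Put $u_0=u$ and $u_t=(I-\hat W_t)u_{t-1}$. Define
$$\phi_t=\langle v,u_t\rangle,\qquad\bar\phi_t=\langle v,(I-X)^tu\rangle.$$
Telescoping gives
$$\phi_t-\bar\phi_t=\sum_{s=1}^t\langle v_{t-s},(X-\hat W_s)u_{s-1}\rangle.$$
The terms are martingale differences, because the rounds are independent and the vectors $v_i$ are deterministic. Bound each conditional variance by the second moment, and apply Cauchy–Schwarz for the form $\hat W_s$:
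$$\mathbb E(\phi_t-\bar\phi_t)^2\le\sum_{s=1}^t\mathbb E\big[\langle v_{t-s},\hat W_sv_{t-s}\rangle\,\langle u_{s-1},\hat W_su_{s-1}\rangle\big].$$
Sum over $t\le T$, use $e_X(\hat W_s)\le2$, and then apply (5) with $Y=\hat W_s$:
$$\sum_{t=0}^T\mathbb E(\phi_t-\bar\phi_t)^2\le2\sum_{s=1}^T\mathbb E\langle u_{s-1},\hat W_su_{s-1}\rangle\le2.$$
On $\mathcal N$, we have $\phi_t=0$ for all $t\le T$. Therefore
$$\Pr(\mathcal N)\sum_{t=0}^T\bar\phi_t^2\le2.\tag{6}$$

**Step 3: the expectation is not small.** On the complement of the constants, the spectrum of $(I-X)^b$ lies in $[0,e^{-\theta}]$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and put
$$p(\lambda)=\sum_{l=0}^np_l\lambda^l=\frac{\mathsf T_n(2e^\theta\lambda-1)}{\mathsf T_n(2e^\theta-1)}.$$
The denominator is at least $1+2n^2\theta\ge2/\delta$. So $p(1)=1$ and $|p|\le\delta/2$ on $[0,e^{-\theta}]$. All roots of $p$ are positive, so its coefficients alternate in sign, and
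$$\sum_l|p_l|=|p(-1)|\le\mathsf T_n(2e+1)\le13^n.$$

For every $s=0,\dots,b-1$,
$$\sum_{l=0}^np_l\bar\phi_{s+lb}=\big\langle v,(I-X)^sp\big((I-X)^b\big)u\big\rangle\ge\langle v,Ju\rangle-\frac\delta2\ge\frac\delta2.$$
Thus each residue class modulo $b$ contains some $t\le T$ with $|\bar\phi_t|\ge13^{-n}\delta/2$. Substituting in (6),
$$\Pr(\mathcal N)\le\frac{8\cdot169^n}{b\delta^2}\le\frac{4n^2169^n}{\delta\chi}.$$
Since $169^n\le\chi^{0.43}$, this is at most $\chi^{-1/2}$ for $\chi\ge\chi_0(\delta)$. ∎

## Appendix E. Proof of Theorem 4

For tuples we use $\langle\mathbf u,\mathbf v\rangle=\frac1M\sum_m\langle u_m,v_m\rangle$ and the induced norm. We have $Q_kJ=JQ_k=J$ and $\|Q_k-J\|\le e^{-3}\le1/8$. So $\mathbf s^k$ lies in the range of $P$, and $\boldsymbol\lambda^k:=\mathbf s^k+\eta P\mathbf e^k$ satisfies
$$\boldsymbol\lambda^{k+1}=\boldsymbol\lambda^k+\eta P\mathbf v.$$

Fix $k$. Write $\mathbf w=\mathbf w^k$, $\Delta=\mathbf s^{k+1}-\mathbf s^k$, $a=\|P\mathbf e^k\|$, $a'=\|P\mathbf e^{k+1}\|$ and $p=\|P\mathbf v\|$. Then $a'\le(a+p)/8$ and $\|\Delta\|\le\frac98\eta(a+p)$. Hence
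$$\tfrac52\|\Delta\|^2+\eta(a'^2+2a'p)\le\tfrac\eta4\big((a+p)^2+(a+p)p\big)\le\eta\big(\tfrac58a^2+p^2\big).\tag{7}$$

Let $\mathbf u$ be a constant tuple with value in $\mathcal Z$, and let $\boldsymbol\lambda$ be in the range of $P$. Put $\mathbf g'=\gamma\mathbf F(\mathbf w)+\mathbf s^{k+1}$. The optimality conditions of the two projections give the extra step inequality [17]
$$2\langle\mathbf g',\mathbf w-\mathbf u\rangle\le\|\mathbf z^k-\mathbf u\|^2-\|\mathbf z^{k+1}-\mathbf u\|^2-\|\mathbf w-\mathbf z^k\|^2+\|\mathbf g'-\mathbf g\|^2.$$
Here $\|\mathbf g'-\mathbf g\|^2\le\frac18\|\mathbf w-\mathbf z^k\|^2+2\|\Delta\|^2$. Moreover,
$$\langle\mathbf g',\mathbf w-\mathbf u\rangle=\langle\gamma\mathbf F(\mathbf w)+\boldsymbol\lambda,\mathbf w-\mathbf u\rangle+\langle\mathbf s^{k+1}-\boldsymbol\lambda,\,P\mathbf v+\beta P\mathbf g\rangle,$$
$$2\langle\mathbf s^{k+1}-\boldsymbol\lambda,P\mathbf v\rangle\ge\eta^{-1}\big(\|\boldsymbol\lambda^{k+1}-\boldsymbol\lambda\|^2-\|\boldsymbol\lambda^k-\boldsymbol\lambda\|^2\big)+\eta p^2-2\eta a'p.$$
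Define $\Psi^k=\|\mathbf z^k-\mathbf u\|^2+\eta^{-1}\|\boldsymbol\lambda^k-\boldsymbol\lambda\|^2+\eta\|P\mathbf e^k\|^2$. Combining these relations with (7) gives
$$\begin{aligned}\Psi^{k+1}\le\Psi^k&-2\langle\gamma\mathbf F(\mathbf w)+\boldsymbol\lambda,\mathbf w-\mathbf u\rangle-2\beta\langle\mathbf s^{k+1}-\boldsymbol\lambda,P\mathbf g\rangle\\&-\tfrac78\|\mathbf w-\mathbf z^k\|^2-\tfrac12\|\Delta\|^2-\tfrac38\eta a^2.\end{aligned}\tag{8}$$

**Case (s).** Take $\mathbf u=\mathbf z^*$ and $\boldsymbol\lambda=-\gamma P\mathbf F(\mathbf z^*)$. Strong monotonicity and the optimality of $z^*$ give
$$2\langle\gamma\mathbf F(\mathbf w)+\boldsymbol\lambda,\mathbf w-\mathbf z^*\rangle\ge2\beta\|\mathbf w-\mathbf z^*\|^2\ge\beta\|\mathbf z^k-\mathbf z^*\|^2-2\beta\|\mathbf w-\mathbf z^k\|^2.$$
Let $\boldsymbol\xi=\gamma P(\mathbf F(\mathbf z^k)-\mathbf F(\mathbf z^*))$, so that $\|\boldsymbol\xi\|\le\frac14\|\mathbf z^k-\mathbf z^*\|$. We have
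$$\mathbf s^{k+1}-\boldsymbol\lambda=P\mathbf g+\Delta-\boldsymbol\xi,\qquad\boldsymbol\lambda^k-\boldsymbol\lambda=P\mathbf g-\boldsymbol\xi+\eta P\mathbf e^k.$$
It follows that
$$2\langle\mathbf s^{k+1}-\boldsymbol\lambda,P\mathbf g\rangle\ge\|P\mathbf g\|^2-\|\Delta-\boldsymbol\xi\|^2\ge\tfrac13\|\boldsymbol\lambda^k-\boldsymbol\lambda\|^2-3\|\boldsymbol\xi\|^2-2\|\Delta\|^2-\eta^2a^2.$$
Since $\beta\le1/4$, inequality (8) yields $\Psi^{k+1}\le(1-\beta/48)\Psi^k$. Finally, $\Psi^0\le R^2+(R+\zeta/L)^2$, which proves the first bound.

**Case (c).** Now $\beta=0$. Fix $u=(u_x,u_y)\in\mathcal Z$, and put $\varphi_m(x,y)=f_m(x,u_y)-f_m(u_x,y)$. This function is convex, and
$$\langle F_m(w),w-u\rangle\ge\varphi_m(w)\ge\varphi_m(\bar w)+\langle\nabla\varphi_m(\bar w),w-\bar w\rangle.$$
Take $\boldsymbol\lambda=-\gamma P(\nabla\varphi_m(\bar w))_m$ and sum (8) over $k<N$. The linear terms cancel, leaving
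$$2\gamma N\big(f(\bar w_x,u_y)-f(u_x,\bar w_y)\big)\le D^2+16\|\boldsymbol\lambda\|^2.$$
Since $\|\nabla\varphi_m(\bar w)-F_m(0)\|\le\sqrt2LD$, the right side is at most $3(D+\zeta/L)^2$. Maximizing over $u$ proves the second bound. ∎

Each iteration uses $\lceil3\chi\rceil$ rounds, so Corollary 3 follows.
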